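# Non-anticipating asymptotic equivalence of density estimation and white noise for Hölder smoothness above d/2

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $f$ be a density on $[0,1]^d$ that is bounded away from zero and lies in a Hölder ball of order $\alpha>d/2$. After an initial batch of size $n$, observations from $f$ can be converted one at a time into white noise observations with drift $2\sqrt f$, and conversely. The total variation error for the whole infinite sequence is $n^{-(2\alpha-d)/(4\alpha+2d)}$, up to a logarithmic factor. This power is best possible, and the error does not tend to zero if $\alpha\le d/2$. For $\alpha>d/2$, every sequential procedure that starts after the initial batch therefore has a counterpart in the other model.

*Keywords:* Asymptotic equivalence, Le Cam distance, sequential experiment, Haar series, density estimation, white noise.

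## 1. Introduction

Independent observations $X_1,X_2,\dots$ from an unknown density $f$ on $[0,1]^d$ arrive one after another. Engel (1990) recommended the Haar series estimator of $f$ partly because its nested cells make it easy to update. We use the same nested cells to show that, for smooth positive densities, the entire problem of inference from a growing sample is asymptotically Gaussian.

For a sample of fixed size and $d=1$, Nussbaum (1996) proved that density estimation is asymptotically equivalent to observing $2\sqrt f$ in white noise. His theorem does not cover stopping rules, confidence sequences or adaptive allocation. For these, the $t$th Gaussian observation must be produced before $X_{t+1}$ is seen, and it cannot be revised later. Our main result (Theorem 1) is that this restriction requires no additional Hölder smoothness and costs at most a logarithmic factor, in every dimension. Moreover, one transformation serves all strictly positive densities of Hölder smoothness greater than $d/2$, and its output is eventually exact (Theorem 2).

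We first prove some facts about Gaussian observations and random signs. Then we use a Haar series to write each $X_t$ as a string of signs, and derive the upper and lower bounds. Finally we compare the results with earlier work.

For $\alpha>0$ and $M>1$, let $\mathcal F=\mathcal F(\alpha,M)$ be the class of densities on $[0,1]^d$ with $f\ge 1/M$ and $\|f\|_{C^\alpha}\le M$. The norm is the sum of the sup norms of the derivatives of order less than $\alpha$ and the Hölder seminorms, with exponent $\alpha-\lceil\alpha\rceil+1$, of the highest ones. In the white noise model one observes
$$Z_t=2\sqrt f+W_t,\qquad t=1,2,\dots,$$
where the $W_t$ are independent standard white noises on $L_2[0,1]^d$. The average of $Z_1,\dots,Z_n$ is Nussbaum's experiment.

An *$n$-filter* transforms a sequence $(\xi_t)$ into
$$\eta_t=T_t(\xi_1,\dots,\xi_{\max(t,n)},U),$$
where $U$ is an independent randomization and the $T_t$ do not depend on the unknown parameter. A *filter* is a 1-filter. Write $X=(X_t)_{t\ge1}$, $Z=(Z_t)_{t\ge1}$, and TV for the total variation distance between laws. Put
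$$\Delta_n=\max\Big\{\inf_T\sup_{f\in\mathcal F}\mathrm{TV}(TX,Z),\ \inf_T\sup_{f\in\mathcal F}\mathrm{TV}(TZ,X)\Big\},$$
with infima over $n$-filters. Thus $\Delta_n$ is at least the Le Cam distance at every fixed sample size $t\ge n$. We shall show that, for $\alpha>d/2$ and large $n$,
$$C^{-1}n^{-\gamma}\le\Delta_n\le Cn^{-\gamma}(\log n)^c,\qquad \gamma=\frac{2\alpha-d}{4\alpha+2d}.$$

## 2. Gaussian observations and random signs

In this section time runs over $t=1,\dots,N$, with $N$ large, and $L=\log N$. Constants $C$ may depend on $\alpha,d,M$. The letter $K$ denotes a quantity bounded by $CL^c$ with $c$ absolute. Both may change from line to line. Matrix norms are operator norms, and $\preceq$ is the semidefinite order. We use the bound $\mathrm{TV}(\mathcal N(x,I),\mathcal N(y,I))\le|x-y|$. We also use that Hellinger distance dominates TV and that its square is subadditive over products.

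An observation with *information* $A\succeq0$ about $g\in\mathbb R^k$ is a vector with law $\mathcal N(Ag,A)$. By sufficiency, $\mathcal N(Bg,I)$ is equivalent to an observation with information $B^\top B$. Likewise, two independent observations with informations $A,A'$ are equivalent to one with information $A+A'$. We write $G(A_t)$ for a sequence of independent observations with informations $A_1,\dots,A_N$.

**Lemma 1.** *If $\sum_{s\le t}A_s'\preceq\sum_{s\le t}A_s$ for every $t$, then a filter turns $G(A_t)$ exactly into $G(A_t')$. At time $t$ it uses only the matrices with index at most $t$.*

**Proof.** Keep in store an observation with information $\sum_{s<t}(A_s-A_s')$. At time $t$, add the new input to it and split off an independent observation with information $A_t'$. By induction, the outputs and the store are independent and have the required laws. $\square$

Now let $D_1,\dots,D_N$ be observed independent design points with law $\nu$. Let $\nu_0$ be a known law, and let $\psi$ be a known function of the design point with values in the unit ball of $\mathbb R^k$, where $k\le N^2$. Put $S=\int\psi\psi^\top d\nu_0$. The parameter is $(g,\nu)$. We assume that
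$$|g|\le\varepsilon,\qquad |\langle g,\psi\rangle|\le\theta,\qquad \Big|\frac{d\nu}{d\nu_0}-1\Big|\le3\theta,\qquad S\preceq\frac{I}{N\theta^2},\tag{1}$$
for known numbers $\theta>0$ and $\varepsilon$ with $\max(\sqrt N\theta^2,1/N)\le\varepsilon\le1$. In particular $\theta\le N^{-1/4}$.

**Definition 1.** Two sequences of data, each observed together with $D=(D_t)$, are *equivalent over $D$ with error $e$* if there are filters in both directions that leave $D$ unchanged and have TV error at most $e$ at every parameter.

The error of such a filter is the expectation of its conditional error given $D$. This has two consequences.

- Further variables that are conditionally independent of the data given $D$ can be carried along without increasing the error.
- If the law of $D$ is changed by $e'$ in TV and the conditional laws are kept, the error increases by at most $e'$.

Errors add when filters are composed.

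We need the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $\xi_t$ be independent centered $k_1\times k_2$ matrices of norm at most $R$. Suppose that $\|\sum E\xi_t\xi_t^\top\|$ and $\|\sum E\xi_t^\top\xi_t\|$ are at most $V$. Then
$$P\Big(\Big\|\sum\xi_t\Big\|\ge x\Big)\le(k_1+k_2)\exp\Big(-\frac{x^2/2}{V+Rx/3}\Big).$$

**Lemma 2.** *Assume (1), let $A_t=\psi(D_t)\psi(D_t)^\top$, and let $1\le\beta\le K$. Then $G(\beta A_t)$ and $G(\beta S)$ are equivalent over $D$ with error $K\varepsilon$.*

**Proof.** The parameter $g$ will enter only through $|g|$. Replacing it by $\sqrt\beta g$, we may take $\beta=1$. We first construct matrices $F_t$, depending on $D_1,\dots,D_{t-1}$, and a number $\kappa\le K$ such that, with probability at least $1-1/N$,
$$\sum_{t\le N}F_t^\top F_t\preceq\kappa I,\qquad \pm R_t\preceq\kappa(\sqrt t\,S^{1/2}+I)\quad(t\le N),\tag{2}$$
where
$$R_t=\sum_{s\le t}\big(A_s-S-S^{1/2}F_s-F_s^\top S^{1/2}\big).$$

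Divide time into consecutive periods of lengths $4^m$, $m=0,1,\dots$, and stop at $N$. Fix a period. For $0\le i<m$, let $P_i$ be the spectral projection of $S$ for $(4^{-i-1},4^{-i}]$. Let $P_m$ be the projection for $[0,4^{-m}]$. For each pair $0\le i\le j\le m$, cut the period into blocks of length $\ell=4^m2^{i-j}$, and put
$$v=\ell4^{-i}=4^m2^{-i-j}\ge1,\qquad \xi_t=P_i(A_t-S)P_j.$$
By (1) and the Cauchy–Schwarz inequality,
$$\|E\xi_t\|\le3\theta\,2^{-i}\|S\|^{1/2}\le3\cdot2^{-i}N^{-1/2}.$$
The centered matrix $\bar\xi_t$ has norm at most 2. Since $A_t^2\preceq A_t$ and $EA_t\preceq4S$, it satisfies
$$\|E\bar\xi_t\bar\xi_t^\top\|\le4\cdot4^{-i},\qquad \|E\bar\xi_t^\top\bar\xi_t\|\le4\cdot4^{-j}.$$

Consider the sum of the $\xi_t$ over an initial segment of a block. Consider also the tall matrix obtained by stacking the sums $C_1,C_2,\dots$ over the complete blocks of the period. Each is a sum of independent matrices, has expectation of norm at most $3\sqrt v$, and has variance parameter at most $4v$. For the tall matrix, this uses that there are at most $N/\ell$ complete blocks, that one of its variance matrices is block diagonal, and that $4^m4^{-j}\le v$. Bernstein's inequality and a union bound show that, with probability at least $1-1/N$, all these matrices, for all $m,i,j$, have norm at most $CL\sqrt v$.

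For $i<j$ and $t$ in block $q+1$, put $F_t^{ij}=\ell^{-1}S^{-1/2}C_q$, with the inverse taken on the range of $P_i$. Put $F_t^{ij}=0$ in the first block, and let $F_t=\sum_{i<j}F_t^{ij}$. Summing over the period gives
$$\sum_t|F_t^{ij}x|^2\le\ell^{-1}4^{i+1}\sum_q|C_qx|^2\le CL^2|x|^2.$$
There are $O(L)$ periods and $O(L^2)$ pairs, so the first part of (2) follows.

Let $R$ be the contribution of the period to $R_t$. Each block sum is cancelled during the next block. Hence $P_iRP_j$ consists of a partial sum over the current block and a fraction of the preceding block sum. For $i=j$ only the partial sum occurs. Therefore $\|P_iRP_j\|\le CL2^m2^{-(i+j)/2}$, and
$$|x^\top Rx|\le CL^2\,2^m\sum_i2^{-i}|P_ix|^2\le CL^2\,x^\top(2^{m+1}S^{1/2}+I)x.$$
Only periods with $4^m\le3t$ contribute to $R_t$. This proves (2).

Now put
$$E_t^\pm=F_t\pm\kappa t^{-1/2}I,\qquad B_t^\pm=S^{1/2}+E_t^\pm.$$
On the event (2) we have $\sum_t(E_t^\pm)^\top E_t^\pm\preceq\kappa'I$, where $\kappa'=2\kappa+2\kappa^2(1+L)$. Expanding the squares and using $\sum_{s\le t}s^{-1/2}\ge\sqrt t$, we get for all $t$
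$$\sum_{s\le t}(B_s^-)^\top B_s^-\preceq\sum_{s\le t}A_s+(\kappa+\kappa')I,\qquad \sum_{s\le t}A_s\preceq\sum_{s\le t}(B_s^+)^\top B_s^++\kappa I.\tag{3}$$

Condition on such a design. At time 1, generate pure noise and treat it as an extra observation with information $(\kappa+\kappa')I$. This costs at most $K|g|$ in TV. The sequences $\mathcal N(B_t^\pm g,I)$ and $\mathcal N(S^{1/2}g,I)$ also differ by at most $K|g|$. Lemma 1 and the two inequalities in (3) now give the two filters. If the required inequality fails at some time, the filter produces arbitrary data from then on. $\square$

A *sign with mean $u$* takes the values $\pm1$ with probabilities $(1\pm u)/2$. The next lemma shows that, in the presence of a Gaussian observation, half of the information in a sign can be made Gaussian.

**Lemma 3.** *There are a number $1\le b\le K$ and an even function $w:\mathbb R\to[1/4,3/4]$ with the following property. Put $b'=b+1/2$ and consider two experiments with parameter $|u|\le N^{-1/4}$.*

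(i) *Observe $V\sim\mathcal N(bu,b)$ and an independent sign $\sigma$ with mean $u$.*

(ii) *Observe $Y\sim\mathcal N(b'u,b')$ and a mark $a\in\{0,1\}$ with $P(a=1\mid Y)=w(Y)$. If $a=1$, also observe a sign $\sigma'$ with mean $u$, independent of $(Y,a)$.*

*Each experiment can be randomized into the other with squared Hellinger error at most $C(u^4+N^{-3})$. Furthermore,*
$$|P_u(a=1)-1/2|\le b'u^2+CN^{-3}.$$

**Proof.** The function
$$\frac{e^{-z^2/4}\cosh z-1}{\cosh z-1}=\sum_{j\ge0}c_jz^j$$
is even and analytic in $|z|<2\pi$. Its coefficients are bounded, and $c_0=1/2$. Take $m=\lceil12L\rceil$ and $b=C_1m$, with $C_1$ a large constant. With the Hermite polynomials $\mathrm{He}_j$, put
$$q(y)=\sum_{j\le m}c_j(b')^{-j/2}\,\mathrm{He}_j(y/\sqrt{b'}).$$
Since $\mathrm{He}_j(x)=E(x+i\zeta)^j$ for a standard normal $\zeta$, we have $|\mathrm{He}_j(x)|\le(|x|+\sqrt j)^j$. Thus $|q(y)-1/2|\le1/4$ for $|y|\le\sqrt{mb'}$. Let $w=q$ on this interval and $w=1/2$ elsewhere.

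Orthogonality gives $E_0q(Y)=1/2$ and $E_0q(Y)^2\le C$. Hence $|E_0w(Y)-1/2|\le Ce^{-m/4}\le CN^{-3}$. As $w$ is even,
$$|E_uw(Y)-E_0w(Y)|\le E_0\big|e^{-b'u^2/2}\cosh(uY)-1\big|\le b'u^2.$$
This proves the last assertion.

Next we compare $T=V+\sigma$ and $T'=Y+a\sigma'$ at $u=0$. If $\varphi$ is the $\mathcal N(0,b')$ density, then $T'$ has density
$$\varphi(y)+\tfrac12(w\varphi)(y-1)+\tfrac12(w\varphi)(y+1)-(w\varphi)(y).$$
Replace $w$ by $q$ in this expression and subtract it from the density of $T$. The difference has Laplace transform $e^{b'z^2/2}\Phi(z)$, where
$$\Phi(z)=e^{-z^2/4}\cosh z-1-(\cosh z-1)\sum_{j\le m}c_jz^j.$$
For real $x$, we have $|\Phi(ix)|\le C2^{-m}$ if $|x|\le1/2$, and $|\Phi(ix)|\le Ce^{2mx^2}$ otherwise. By Fourier inversion the difference is uniformly $O(2^{-m})$. The replacement of $w$ by $q$ has no effect on $|y|\le\sqrt{mb'}-1$. Both $T$ and $T'$ fall outside this interval with probability $O(e^{-m/2})$. Thus $\mathrm{TV}(T,T')\le Ce^{-m/2}\le CN^{-6}$.

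Choose a coupling $\Pi$ of the two experiments at $u=0$ such that $\Pi(T\ne T')\le CN^{-6}$, and use its conditional distributions as randomizations. The likelihood ratios are
$$\Lambda=e^{uV-bu^2/2}(1+u\sigma),\qquad \Lambda'=e^{uY-b'u^2/2}(1+ua\sigma').$$
In either direction, the output law and the target law are corresponding marginals of $\Lambda\Pi$ and $\Lambda'\Pi$. The squared Hellinger error is therefore at most $E_\Pi(\sqrt\Lambda-\sqrt{\Lambda'})^2$. On $\{T=T'\}$ we have $\Lambda'/\Lambda=1+O(u^2)$ uniformly, which contributes $O(u^4)$. Both ratios have bounded second moments, so the complementary event contributes $O(N^{-3})$. $\square$

We now remove the signs altogether.

**Proposition 1.** *Assume (1). Given $D$, let $\sigma_1,\dots,\sigma_N$ be independent signs with means $u_t=\langle g,\psi(D_t)\rangle$. Then $(\sigma_t)$ and $G(S)$ are equivalent over $D$ with error $K\varepsilon$.*

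**Proof.** First suppose that some Gaussian data are available. Let $a_t$ be independent Bernoulli($p$) marks, independent of $D$. The design $(D,a)$, with the function $a\psi$ and the matrix $pS$, again satisfies (1). Let $e(p)$ be the infimum of the errors of equivalence over $(D,a)$ between
$$\big[(a_t\sigma_t),\ G(2bpS)\big]\qquad\text{and}\qquad G((2b+1)pS).$$
We claim that
$$e(p)\le e(p/2)+K\varepsilon.\tag{4}$$
Each of the following steps is an equivalence over $(D,a)$, so it can be taken in both directions.

1. Split $G(2bpS)$ into two copies of $G(bpS)$. By Lemma 2, replace the first copy by observations $V_t\sim\mathcal N(bu_t,b)$ at the marked times. The error is $K\varepsilon$.

2. At each marked time, use Lemma 3 to replace $(V_t,\sigma_t)$ by $(Y_t,a_t',a_t'\sigma_t')$. Put $a_t'=0$ at the other times. These operations are independent given the design, so the error is at most $C(N\theta^4+N^{-2})^{1/2}\le C\varepsilon$.

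3. By the last assertion of Lemma 3 and Hellinger subadditivity, the law of $(D,a')$ is within $K\varepsilon$ of that of a design with independent Bernoulli($p/2$) marks. Given $(D,a')$, the remaining signs and the second copy of $G(bpS)$ have the laws required in the definition of $e(p/2)$, and they are independent of $(a,Y)$. Replace them by $G(b'pS)$, carrying $(a,Y)$ along. The error is at most $e(p/2)+K\varepsilon$.

4. Drop $a'$, which can be regenerated from $(a,Y)$. By Lemma 2, replace $Y$ by another independent copy of $G(b'pS)$, with error $K\varepsilon$. The two copies add up to $G((2b+1)pS)$.

This proves (4). If $p\le N^{-3}$, then with probability at least $1-N^{-2}$ no time is marked. Since $g^\top Sg\le\theta^2$, the Gaussian sequences are then also within $K/N$ of pure noise. So $e(p)\le K/N$ for these $p$. After $O(L)$ applications of (4) we obtain $e(p)\le K\varepsilon$ for all $p\le1$.

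It remains to supply the Gaussian data. Attach independent uniform labels $U_t\in[0,1]$ to the design. Let $e^*(p)$ be the infimum of the errors of equivalence over $(D,U)$ between the signs with $U_t\le p$ and $G(pS)$. Put $p'=p/(2b+1)$. First replace the signs with $U_t\le2bp'$ by $G(2bp'S)$. Then apply the first part of the proof to the signs with $2bp'<U_t\le p$. This gives
$$e^*(p)\le e^*\Big(\frac{2b}{2b+1}\,p\Big)+e(p').$$
Starting from $p=1$, we reach $p\le N^{-3}$ in $O(bL)$ steps, and there $e^*(p)\le K/N$ as before. Hence $e^*(1)\le K\varepsilon$. The labels can be generated by the filter itself. $\square$

## 3. Haar series and white noise

Until Theorem 3 we assume $\alpha>d/2$. Let $Q_l$ be the orthogonal projection onto the functions that are polynomials of degree less than $\alpha$ on each dyadic cube of side $2^{-l}$. Its range has an orthonormal basis $\{\chi_{l,i}\}_i$ with $|\chi_{l,i}|\le C2^{ld/2}$, of which at most $C$ members are nonzero at any point. By Taylor's theorem,
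$$\|f-Q_lf\|_\infty\le C\|f\|_{C^\alpha}2^{-l\alpha}.\tag{5}$$
Choose $l_0$ with $2^{l_0}\asymp N^{1/(2\alpha+d)}$, and put $\rho=N^{-\alpha/(2\alpha+d)}$. Then $2^{l_0d}\asymp N\rho^2$ and $\sqrt N\rho^2=N^{-\gamma}$.

**Lemma 4.** *In either model, given at least $N/2$ observations, there is an estimator $\hat f$ with values in a finite subset of $\mathcal F$ such that, for a constant $C_0$,*
$$\sup_{f\in\mathcal F}P_f\big(\|\hat f-f\|_\infty>C_0L\rho\big)\le1/N.$$

**Proof.** In the density model, estimate the coefficients of $Q_{l_0}f$ by sample means. By the scalar Bernstein inequality, all their errors are at most $CL/\sqrt N$ with probability at least $1-1/N$. With (5), this gives a uniform error $CL\rho$. In white noise, do the same for $\sqrt f$, whose $C^\alpha$ norm is bounded on $\mathcal F$, and square the result. Finally take the nearest member of a finite $\rho$-net of $\mathcal F$ in the sup norm. $\square$

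**Proposition 2.** *For each $f_0\in\mathcal F$ there are filters in both directions between $(X_1,\dots,X_N)$ and $(Z_1,\dots,Z_N)$ whose TV error is at most $KN^{-\gamma}$ for every $f\in\mathcal F$ with $\|f-f_0\|_\infty\le C_0L\rho$.*

**Proof.** We may assume that $N$ is large. Put $d\mu=f_0\,dx$, $v=f-f_0$ and $h=v/f_0$. Then $X_t$ has $\mu$-density $1+h$, and $\int h\,d\mu=0$.

*Coordinates.* Choose $l_1$ with $2^{l_1d}\asymp N$. Let $v_{l_0}=Q_{l_0}v$, and let $v_l=(Q_l-Q_{l-1})v$ for $l_0<l\le l_1$. Then $\|v_l\|_2\le CL2^{-l\alpha}$. For a large constant $C_2$, define vectors indexed by $(l,i)$, $l_0\le l\le l_1$, by
$$\phi(x)=\frac1{C_2L}\Big(\frac{2^{-ld/2}\chi_{l,i}(x)}{f_0(x)}\Big)_{l,i},\qquad g=C_2L\big(2^{ld/2}\langle v_l,\chi_{l,i}\rangle\big)_{l,i}.$$
Their dimension is $O(N)$. We have $|\phi|\le1$ and $\langle g,\phi\rangle=Q_{l_1}v/f_0$. Consequently
$$\|h-\langle g,\phi\rangle\|_\infty\le CN^{-\alpha/d},\qquad \|\langle g,\phi\rangle\|_\infty\le\theta:=C_3L\rho,\tag{6}$$
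where $C_3$ does not depend on $C_2$. Since $\alpha>d/2$,
$$|g|^2\le K\sum_{l\ge l_0}2^{l(d-2\alpha)}\le KN^{-2\gamma}.$$
For any vector $z$, the triangle inequality over the levels gives
$$\|\langle z,\phi\rangle\|_{L_2(\mu)}\le C(C_2L)^{-1}2^{-l_0d/2}|z|.$$
So, for $C_2$ large enough,
$$\int\phi\phi^\top d\mu\preceq(N\theta^2)^{-1}I.\tag{7}$$

*Haar expansion.* Bisect the cube repeatedly, cycling through the coordinate axes and always cutting a box into two boxes of equal $\mu$-mass. Let $H_j$ denote $\mu$-averaging over the $2^j$ boxes of generation $j$. Let $\sigma_j(x)=\pm1$ indicate the half containing $x$ at the $j$th cut. Each half takes at least the fraction $1/(2M^2)$ of the side that is cut. Thus all boxes have diameter at most $N^{-2}$ at some generation $J=O(L)$. Since $h$ has a bounded Hölder seminorm of order $1/2$, we get $\|h-H_Jh\|_\infty\le C/N$.

Write $H_j\phi-H_{j-1}\phi=\sigma_j\psi_j$, where $\psi_j$ is a function of $\sigma_1,\dots,\sigma_{j-1}$. Put $u_j=\langle g,\psi_j\rangle$ and $S_j=\int\psi_j\psi_j^\top d\mu$. Then $|\psi_j|\le1$ and $|u_j|\le\theta$. By orthogonality, $\sum_jS_j$ is the $\mu$-covariance matrix of $H_J\phi$, so it obeys the bound in (7). By (6), the Haar polynomial
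$$h^*=\sum_{j\le J}\sigma_ju_j=\langle g,H_J\phi-H_0\phi\rangle$$
satisfies
$$\sqrt N\|h-h^*\|_\infty\le C\sqrt N\,(N^{-\alpha/d}+N^{-1})\le CN^{-\gamma}.\tag{8}$$

The products $p_j=\prod_{i\le j}(1+\sigma_iu_i)$ are $\mu$-densities, and
$$p_j=1+\langle g,H_j\phi-H_0\phi\rangle+O(J^2\theta^2).$$
In particular $|p_j-1|\le3\theta$. By (8) and Hellinger subadditivity, replacing $1+h$ by $p_J$ changes the law of the sample by at most $KN^{-\gamma}$.

*Conversion of the signs.* Under $p_J$, the position of an observation within its last box has a known law. The observation is therefore equivalent to its signs $\sigma_1,\dots,\sigma_J$. Given the earlier signs, $\sigma_j$ has mean $u_j$.

Take $D=(\sigma_1,\dots,\sigma_{j-1})$ as the design point, with $\nu_0$ uniform, $d\nu/d\nu_0=p_{j-1}$ and $\psi=\psi_j$. We have verified (1) with $\varepsilon=KN^{-\gamma}$. Apply Proposition 1 for $j=J,J-1,\dots,1$, carrying along the Gaussian sequences already obtained. With total error $KN^{-\gamma}$, this gives filters in both directions between the sample and independent sequences $G(S_1),\dots,G(S_J)$.

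These sequences are equivalent to $G(\sum_jS_j)$. At each time, the latter is a sufficient statistic for white noise with drift $2\sqrt{f_0}+\sqrt{f_0}\,h^*$. Finally,
$$2\sqrt f=2\sqrt{f_0}+\sqrt{f_0}\,h+O(\theta^2).$$
By (8), changing the drift to $2\sqrt f$ in all $N$ observations costs at most $KN^{-\gamma}$. $\square$

**Theorem 1.** *Let $d\ge1$, $\alpha>d/2$ and $M>1$. For the class $\mathcal F(\alpha,M)$ and all $n\ge2$,*
$$\Delta_n\le Cn^{-(2\alpha-d)/(4\alpha+2d)}(\log n)^c,$$
*where $C$ depends only on $\alpha,d,M$, and $c$ is absolute.*

**Proof.** The argument is the same in both directions. For the initial batch we use the sample splitting of Nussbaum (1996). Compute the estimator of Lemma 4 from the first half of the batch, and use it as $f_0$ in Proposition 2 to convert the second half. Up to the stated error, the converted half has the target law and is independent of the first half. Compute a new estimator from the converted half, and use it to convert the first half.

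For $N=2^kn$, $k\ge0$, compute $f_0$ from the first $N$ inputs. Apply Proposition 2 to the inputs $N+1,\dots,2N$ as they arrive, with fresh randomization. Outside an event of probability $1/N$, the conditional law of these outputs given the past is within $C(\log N)^cN^{-\gamma}$ of the target law.

Successive maximal couplings now produce independent blocks with exactly the target laws. The $k$th block differs from the output with probability at most $C(\log N)^cN^{-\gamma}$. Summing over $k$ proves the theorem. $\square$

If no rate is required, neither the class nor an initial batch has to be specified.

**Theorem 2.** *For each $d$ there is one filter $T$ with the following property. Let $f$ be any strictly positive density that belongs to $C^\alpha[0,1]^d$ for some $\alpha>d/2$. Then $TX$ can be coupled with a white noise sequence $Z$ of drift $2\sqrt f$ so that, almost surely,*
$$(TX)_t=Z_t\quad\text{for all but finitely many }t.$$
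*There is also one filter with the corresponding property from $Z$ to $X$.*

**Proof.** Every such $f$ lies in $\mathcal F_m=\mathcal F(d/2+1/m,m)$ for all large $m$. Consider the block construction of the preceding proof with $N=2^k$. For each $m\ge2$ there is $k_m$ such that the construction for $\mathcal F_m$ has coupling error at most $k^{-2}$ for all $k\ge k_m$, uniformly on $\mathcal F_m$. Take the $k_m$ strictly increasing. Use the construction for $\mathcal F_m$ when $k_m\le k<k_{m+1}$, and produce arbitrary output before block $k_2$. For each $f$ the coupling errors are summable, so the Borel–Cantelli lemma applies. $\square$

**Corollary 1.** *Let $k$ independent sources have densities in $\mathcal F(\alpha,M)$, with $\alpha>d/2$. Consider any procedure that first takes $n$ observations from each source and then decides, from what it has seen, which source to sample next, what to report and when to stop. For every such procedure in one model there is one in the other model such that the laws of the two complete records of decisions differ in TV by at most $kCn^{-\gamma}(\log n)^c$, uniformly in the densities.*

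**Proof.** Run an independent copy of the $n$-filter from Theorem 1 on each source, and give its outputs to the procedure. After the initial batch, each request uses exactly one new observation. The record is a measurable function of the $k$ output sequences and independent randomization. $\square$

This covers, for example, the error probabilities and stopping time of a sequential test, and the simultaneous coverage of a confidence sequence over all $t\ge n$.

The proof of the lower bound follows the Bayes risk method of Brown and Zhang (1998), with non-uniform priors as in Ray and Schmidt-Hieber (2018).

**Theorem 3.** *Let $M>1$. If $\alpha>d/2$, then $\liminf_n n^\gamma\Delta_n>0$. If $0<\alpha\le d/2$, then $\liminf_n\Delta_n>0$.*

**Proof.** Put $n'=\lceil2n+\sqrt n\log n\rceil$. From $n'$ white noise observations, produce $n'$ sample points and keep an independent Poisson($2n$) number of them. This simulates a Poisson process of intensity $2nf$ with error $\Delta_n+O(1/n)$.

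Fix a smooth function $\zeta$, supported inside the unit cube, with $\int\zeta=0$, $\int\zeta^2=1$ and $s=\int\zeta^3>0$. Put $\alpha'=\max(\alpha,d/2)$. Divide the cube into
$$r=\lfloor c_0n^{1/(2\alpha'+d)}\rfloor^d$$
equal cubes, and let $\zeta_i$ be $\zeta$ with its argument rescaled to the $i$th cube. For a constant $\lambda\ge1$ to be chosen, define $a$ by $2na^2/r=\lambda$. If $c_0$ is small enough in terms of $\lambda$, all densities
$$1+a\sum_i\tau_i\zeta_i,\qquad \tau\in\{0,1\}^r,$$
belong to $\mathcal F$. Also $a\to0$ and $n'/(2n)=1+o(a)$.

Give the $\tau_i$ independent priors with $P(\tau_i=1)=\pi=(1+e^{\lambda/2})^{-1}$. In both the Poisson and the Gaussian experiment, the cubes are independent. If $\ell$ is the log likelihood ratio in one cube, the Bayes error for that cube is
$$\pi E_1\min(1,e^{\lambda/2-\ell}).\tag{9}$$
Under $\tau_i=1$, Taylor expansion shows that $\ell$ has mean
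$$\lambda\big(\tfrac12-\tfrac{sa}6+o(a)\big)\ \ \text{(Poisson)},\qquad \lambda\big(\tfrac12-\tfrac{sa}4+o(a)\big)\ \ \text{(Gaussian)}.$$
Both variances are $\lambda(1+O(a))$. The Gaussian $\ell$ is normal. By the Berry–Esseen theorem, the distribution function of the Poisson $\ell$ is within $O(a)$ of the normal one with the same mean and variance. The constants in these $O(a)$ terms do not depend on $\lambda$.

The integrand in (9) has total variation one. Its expectation under $\mathcal N(x,\lambda)$ has derivative at most $-c_1/\sqrt\lambda$ for $x$ near $\lambda/2$, with $c_1>0$ absolute. Hence the Bayes errors $e_G$ and $e_P$ satisfy
$$e_G-e_P\ge\pi a\big(c_1s\sqrt\lambda/12-C-o(1)\big)\ge\pi a$$
for a large fixed $\lambda$ and all large $n$. Both tend to the same limit in $(0,1)$.

Now guess $\tau$, with loss one if more than $j=\lfloor re_P\rfloor$ coordinates are wrong and loss zero otherwise. The posterior is a product, so the coordinatewise Bayes rule is optimal. Its risk is $P(\mathrm{Bin}(r,e)>j)$, with $e=e_P$ or $e=e_G$. The derivative of this probability in $e$ is $rP(\mathrm{Bin}(r-1,e)=j)$, which is of order $\sqrt r$ for $|e-e_P|\le r^{-1/2}$. Therefore, for some $c_2>0$,
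$$\Delta_n+O(1/n)\ge c_2\min(1,a\sqrt r).$$
Since $a\sqrt r\asymp n^{-(2\alpha'-d)/(4\alpha'+2d)}$, both assertions follow. $\square$

## 4. Comparison with fixed sample results

Nussbaum (1996) treated $d=1$ and $\alpha>1/2$ by a Hungarian coupling, and Brown and Zhang (1998) showed that this threshold is sharp. Brown, Carter, Low and Zhang (2004) gave explicit maps that transform the conditional binomial counts in dyadic intervals. Our use of Haar signs descends from their work. Their maps start from the counts of the complete sample, so they anticipate.

Ray and Schmidt-Hieber (2018) found the exact order $n^{-\gamma}$ of the fixed sample distance for $d=1$ and $1/2<\alpha\le1$. Their bound has no logarithmic factor, and they also treat small densities, which we do not. They note that their coupling does not extend to $\alpha>1$ and that higher dimensions require other techniques. Theorem 1 gives the same power for all $d$ and all $\alpha>d/2$, for the joint law at all later sample sizes, and without anticipation.

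In our proof the Haar series only encodes the observations. Smoothness enters through the size of the vector $g$. For this reason the limited approximation order of histograms, which Engel (1990) points out, is no obstacle.

For Gaussian regression with multivariate random design, fixed sample equivalence is due to Reiß (2008). Lemma 2 is a non-anticipating result of that kind, and the triangular form of $F_t$ is related to his orthogonalization of the design. The idea that a small shortage of information can be made up cheaply goes back to Le Cam (1974).

Exact comparison of sequential experiments was studied by Greenshtein (1996) and Norberg (2002), and Lemma 1 is an elementary instance of it. Gaussian limits for sequential and adaptive experiments appear in Le Cam (1986, Chapter 13), Hirano and Porter (2023) and Adusumilli (2025). Those limits concern local parameters. Corollary 1 is uniform over a fixed infinite dimensional class and has an unbounded horizon.

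## 5. Final remarks

(1) The initial batch is needed to make the error in Theorem 1 small. Indeed $\Delta_n$ is nonincreasing in $n$, and it is positive for large $n$ by Theorem 3. It is therefore positive for every fixed $n$.

(2) We have not optimized the power of the logarithm. We do not know whether non-anticipation forces any logarithmic loss.

(3) The third condition in (1) is verified with a preliminary estimator that is accurate in the sup norm. Thus the theorems do not cover Engel's classes $\mathrm{Lip}(\alpha,p)$ or densities of bounded variation, except where they lie in a Hölder class of order greater than $d/2$ and are bounded away from zero.
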